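# Inventory and Assortment Optimization under General Choice: Guarantees beyond One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer stocks at most $B$ units and then serves a deterministic or Poisson number of customers, with mean $\tau$, under a substitutable choice model. Feldman, Huang and Zhang (2026) turn an $\alpha$-approximation for the corresponding static assortment problem into a $0.486\alpha$-approximation, both for show-all inventory selection and for dynamic assortment personalization. Their fluid relaxation cannot certify more than $1/2$. We pass this limit, assuming that the static oracle accepts any cardinality bound up to $B$.

For show-all selection and $\alpha\ge0.49$, we obtain any ratio below
$$\frac{1}{1+1/\alpha-1/(5\ell)},\qquad \ell=\max\{2,\tau/B\}.$$
This exceeds $\alpha/(1+\alpha)$, and so exceeds $1/2$ with an exact oracle. It is optimal among algorithms making polynomially many oracle queries, up to the constant multiplying $1/\ell$. For regular choice models, including all random utility models, the margin over $\alpha/(1+\alpha)$ is also $\Omega(1/\log 2B)$, however long the horizon. For personalization with i.i.d. customer types, we obtain the first bound as well, and also $0.52\alpha$ for every $\alpha$ and every horizon. The main tool converts an arbitrary adaptive policy into a distribution over catalogs much smaller than $B$.

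## 1. Introduction

When customers substitute after stockouts, the value of a unit of inventory depends on everything else that is stocked. We study two models of this decision under a limit $B$ on total stock. In *show-all* (SA) selection, each customer sees all products that remain. In *dynamic assortment personalization* (DAP), the seller observes the customer's type and chooses which remaining products to display. We ask how much is lost in reducing these problems to static assortment optimization.

Existing reductions compare their solution with a fluid linear program. That program lets an assortment contain $B$ products and, separately, lets expected sales reach $B$. It therefore counts capacity twice. We bound the optimum using catalogs of at most $0.71B$ products, which leaves room for safety stock.

**Related work on show-all inventory selection.** Fu et al. (2026) introduced the black-box reduction for substitutable choice, with ratio about $0.272\alpha$ for deterministic or Poisson arrivals. The closest work is Feldman, Huang and Zhang (2026), henceforth FHZ. They obtain $0.486\alpha$ for these arrivals and $0.4328\alpha$ for increasing-failure-rate (IFR) arrivals. They also show that the fluid relaxation has a gap of at least two. We reuse their stocking inequality and rounding.

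Stronger results exist for particular models, and we do not claim to improve them. Under multinomial logit (MNL) choice with deterministic arrivals, Zuo et al. obtain $1-1/e-\varepsilon$, as reported by Sun and Udwani (2026). With uniform prices, Sun and Udwani obtain $(1-1/e)^2$ for ranking-based choice and $1-1/e-\varepsilon$ for Markov chain choice.

**Related work on assortment personalization.** Bai et al. (2025) give constant factors under MNL. Sun, Udwani and Shen (2025) improve them to $\frac12(1-1/e)-\varepsilon\approx0.316$ for deterministic arrivals. For general substitutable choice, FHZ obtain $0.486\alpha$, where $\alpha$ is the ratio for the joint assortment and customization problem of El Housni and Topaloglu (2023). Under MNL, that problem has a $(1/2-\varepsilon)$-approximation (Udwani 2025); see also El Housni and Hennebelle (2026).

**Table 1.** Guarantees for deterministic or Poisson arrivals. Arbitrarily small losses are omitted, and our DAP entries assume i.i.d. types.

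| Setting | FHZ | This paper |
|---|---|---|
| SA, $\alpha=1$, $\tau\le 2B$ | $0.486$ | $10/19\approx0.526$ |
| SA, $\alpha=1$, any $\tau$ | $0.486$ | $1/(2-\frac1{5\ell})>1/2$ |
| SA, $\alpha=1$, regular choice | $0.486$ | $1/2+\Omega(1/\log 2B)$ |
| SA, $\alpha=1/2$ | $0.243$ | above $1/3$ |
| DAP, $\alpha=1$, any $\tau$ | $0.486$ | $0.52$ |
| DAP under MNL | $0.243$ | $1/3$ |

### 1.1 Contributions

**An upper bound with small catalogs.** Lemma 1 samples the unsold units of a policy as the horizon unfolds. The sampling rates rise as units sell, so the sample retains much more than its proportional share of the reward.

**Show-all guarantees above $\alpha/(1+\alpha)$.** Theorems 1 and 2 improve the dependence on $\alpha$ and pass $1/2$ when $\alpha=1$. Their margins vanish on some sequences of instances. Under substitutability alone, Proposition 2 shows that this is unavoidable.

**A constant above $1/2$ for personalization.** Theorem 3 gives $0.52\alpha$. For $B\ge200$, the policy randomizes between at most two assortment plans fixed in advance.

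The threshold tests below follow the balancing idea of prophet inequalities (Samuel-Cahn 1984). Passing to random sub-assortments is related to Feng, Niazadeh and Saberi (arXiv:2512.06997). Proposition 2 uses the hidden-set method for oracle lower bounds, as in Svitkina and Fleischer (2011).

## 2. Problem Formulation and Main Results

### 2.1 Preliminaries

**Products and choice.** Product $i\in\{1,\dots,n\}$ has price $r_i\ge0$. A customer offered $S$ buys $i\in S$ with probability $\pi(i,S)$, which is rational and computable in polynomial time. We always assume *substitutability*: $\pi(i,S')\ge\pi(i,S)$ whenever $i\in S'\subseteq S$. The model is *regular* if, in addition, $\sum_{i\in S}\pi(i,S)$ is nondecreasing in $S$. Every random utility model is regular.

**Inventory and arrivals.** The seller chooses $c\in\mathbb Z_+^n$ with $\sum_i c_i\le B$ and cannot replenish. The number $T$ of customers is deterministic or Poisson, has mean $\tau>0$, and is independent of preferences. Put
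$$\ell=\max\{2,\tau/B\}.$$
In DAP, customers independently have type $j\in[K]$ with probability $\eta_j$, and each type has a substitutable model $\pi^j$.

**The oracle.** A *configuration* $A=(A_1,\dots,A_K)$ assigns an assortment to each type. Its *catalog* is $\bigcup_jA_j$, and its demand for product $i$ is
$$\mu_i(A)=\tau\sum_j\eta_j\pi^j(i,A_j).$$
In SA we have $K=1$, and a configuration is an assortment.

An *$\alpha$-oracle* takes a rational vector $\rho$ and an integer $k\le B$. In polynomial time, it returns a configuration that maximizes $\sum_i\rho_i\mu_i(A)$ within factor $\alpha$ among those with catalog size at most $k$. By substitutability, we may delete from its output every product with $\rho_i\le0$. This is the static problem used by FHZ, except that they need only $k=B$.

Our algorithms are randomized, run in expected polynomial time, and always respect the capacity. For $B<200$ they use enumeration, so the polynomial has a large degree.

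### 2.2 Show-All Inventory Selection

Let $\mathrm{OPT}_{\rm SA}$ be the largest expected revenue when all in-stock products are offered to every customer.

**Theorem 1.** *Given an $\alpha$-oracle with $\alpha\in[0.49,1]$ and any $\varepsilon>0$, one can compute an inventory with expected show-all revenue at least*
$$\frac{1-\varepsilon}{1+1/\alpha-1/(5\ell)}\,\mathrm{OPT}_{\rm SA}.$$
*The running time is polynomial in the input size and $\log(1/\varepsilon)$.*

With $\varepsilon=1/(50\ell)$, the ratio is strictly above $\alpha/(1+\alpha)$. Proposition 2 shows that $1/(5\ell)$ cannot be replaced by anything larger than $1/(\alpha\ell)$. Regularity gives a margin that does not depend on the horizon.

**Theorem 2.** *If the choice model is regular, Theorem 1 also holds with $1/(5\ell)$ replaced by $1/(16000\ln 2B)$.*

### 2.3 Dynamic Assortment Personalization

Let $\mathrm{OPT}_{\rm DAP}$ be the optimal expected revenue over inventories and adaptive policies. A *plan* is a fixed distribution over configurations. For each customer, it draws a configuration independently and offers the in-stock part of the assortment for that customer's type.

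**Theorem 3.** *Suppose types are i.i.d. and an $\alpha$-oracle is given. One can compute an inventory and a plan with either of the following guarantees relative to $\mathrm{OPT}_{\rm DAP}$:*

1. *the ratio of Theorem 1, if $\alpha\ge0.49$;*
2. *the ratio $0.52\alpha$, for every $\alpha\in(0,1]$.*

*For $B\ge200$, the plan uses at most two nonempty configurations.*

For deterministic $T$, FHZ also allow type probabilities that vary over time. Theorem 3 does not cover that case.

## 3. Proof of Theorem 1

The proof has three steps. The lemmas and propositions of this section are proved in Appendix A.

**Step 1: An upper bound with small catalogs (Section 3.1).** If some policy earns enough, a catalog of at most $0.71B$ products has large value under suitably modified rewards.

**Step 2: Constructing inventory (Section 3.2).** Any such catalog can be stocked to reach a revenue target.

**Step 3: Searching for the target (Section 3.3).** Bisection combines the two statements.

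Steps 1 and 2 are stated for configurations, so that they also apply to DAP. We assume $B\ge200$ until the end of Section 3.3.

### 3.1 Step 1: An upper bound with small catalogs

Fix an inventory and an adaptive policy. Label the units so that copies of a product sell in a fixed order, and add dummy units of price zero until there are exactly $B$. Unit $u$ has price $r_u$ and sells with probability $x_u$. Write $\langle\cdot\rangle$ for the average over units. The policy earns $RB$, where $R=\langle rx\rangle$.

Let $\rho$ be a function of price with $0\le\rho(r)\le r$, and put $\rho_u=\rho(r_u)$. For $a\in(0,0.7]$ and $\kappa\ge0$, define
$$\phi_u(\kappa)=\rho_u\bigl(1-e^{-\kappa/\rho_u}\bigr),\qquad 
G(\kappa)=a\kappa+\bigl\langle(\rho x-\phi(\kappa))^+\bigr\rangle .$$
Expressions of the form $\rho\, e^{-\kappa/\rho}$ are zero when $\rho=0$. Let
$$k_a=\lceil aB\rceil+1\le(a+0.01)B.$$

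**Lemma 1 (Small catalogs).** *There are a distribution $f$ over configurations with catalog size at most $k_a$ and a vector $x'\ge0$ such that*
$$\sum_i x'_i\le B,\qquad x'_i\le\mathbb E_{A\sim f}\,\mu_i(A)\ \text{ for all }i,\qquad \sum_i\rho(r_i)x'_i\ge B\inf_{\kappa\ge0}G(\kappa).$$
*In particular, the oracle with bound $k_a$ returns value at least $\alpha B\inf G$.*

To interpret the lemma, define
$$s(p)=p\bigl(1+\ln(1/p)\bigr),\qquad 0<p\le1.$$
If all rewards equal one and all units sell, then $\inf G=s(a)$. A catalog of relative size $0.7$ thus retains about $95\%$ of the reward.

We will use rewards of the form
$$\rho(r)=\Bigl(\min\Bigl\{r-\theta,\ \frac{r-\lambda}{\sigma}\Bigr\}\Bigr)^+,\qquad 0\le\theta\le\lambda,\quad\sigma>0. \tag{1}$$

**Lemma 2.** *Let $\rho$ be as in (1), and suppose $s(p)\ge\sigma$ and $y\,s(a)\ge1$. For all $\kappa\ge0$,*
$$R\le G(\kappa)-a\kappa+\max\{\theta+\kappa,\ \lambda+p\kappa\}, \tag{2}$$
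$$R\le y\bigl(G(\kappa)-a\kappa\bigr)+\max\{\kappa,\ 2\theta,\ \theta+ya\kappa,\ \lambda+p\kappa\}. \tag{3}$$

**Lemma 3.** *Take $a=0.7$, $\theta=0.55$, $\sigma=0.925$ and $\lambda\in[0.9,1]$. If $0<W\le2.05$ and $R\ge\lambda+W$, then $\inf G\ge W$.*

### 3.2 Step 2: Constructing inventory

Let $g_\mu(z)=\mathbb E\min\{z,X\}$, where $X$ is Poisson with mean $\mu$. We use three facts from FHZ.

* **(F1)** (Their Lemmas 1 and 9 and the accompanying coupling.) Let a plan have demands $\mu_i=\mathbb E\,\mu_i(A)$. With inventory $c$, the sales of $i$ stochastically dominate $\min\{c_i,X_i\}$, where $X_i$ is its binomial or Poisson demand under unlimited stock. Their mean is at least $g_{\mu_i}(c_i)$. For a randomized plan, regard the draw as part of the customer's type.
* **(F2)** (Their Lemma 2.) For $\mu\ge0$ and $\beta\in(0,1)$,
$$g_\mu\bigl(\beta+b(\beta)\mu\bigr)\ge\beta\mu,\qquad b(\beta)=\beta+\frac{((2\beta-1)^+)^2}{8(1-\beta)}.$$
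* **(F3)** (Their Lemma 3, using Gandhi et al. 2006.) A vector $z\ge0$ can be rounded to an integral $c$, supported within the support of $z$, with $\sum_i c_i\le\lceil\sum_i z_i\rceil$ and $\mathbb E\,g_{\mu_i}(c_i)=g_{\mu_i}(z_i)$.

For a plan and a set $I$ of products to be stocked, write
$$D=\frac1B\sum_{i\in I}\mu_i,\qquad V=\frac1B\sum_{i\in I}r_i\mu_i .$$

**Lemma 4.** *Suppose $|I|\le\bar aB$ and $\theta>0$, and define*
$$M_{\bar a,\theta}(D)=\bar a+D+\frac{((1-\theta D)^+)^2}{8\theta}.$$
*If $V\ge1+\theta D$ and $V\ge M_{\bar a,\theta}(D)$, one can compute a feasible inventory on $I$ with which the plan earns at least $B$ in expectation.*

The function $M_{\bar a,\theta}$ is convex. To show that a line dominates it on an interval, it therefore suffices to check the endpoints. Also, $M_{\bar a,\theta}(D)-D$ is nonincreasing.

### 3.3 Step 3: Searching for the target

Given a target $\zeta>0$, divide all prices by $\zeta$. A *test with factor $\Gamma$* has two possible outcomes. It succeeds and returns a solution earning at least $B$, or it fails and certifies that the optimum is at most $\Gamma B$.

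**The test.** Use the rewards of Lemma 3 with $\lambda=1-1/(5\ell)$, and call the oracle with bound $k_{0.7}$. If its value is below $B$, declare failure. Lemmas 1 and 3, with $W=1/\alpha$, then show that every policy has
$$R<\Gamma:=1+\frac1\alpha-\frac1{5\ell}.$$

Otherwise, let $I$ be the returned catalog. Each of its products satisfies $r_i\ge\theta+\rho(r_i)$ and $r_i\ge\lambda+\sigma\rho(r_i)$. Hence
$$V\ge1+0.55D,\qquad V\ge0.925+\lambda D. \tag{4}$$
Moreover, $D\le\tau/B\le\ell$. For $M=M_{0.71,\,0.55}$ we have
$$M(0)<0.94,\qquad M(0.22)<1.11,\qquad M(\ell)=\ell+0.71.$$
The first line in (4) takes the values $1$ and $1.121$ at $0$ and $0.22$. The second is at least $1.123$ at $0.22$ and equals $\ell+0.725$ at $\ell$. Thus $V\ge M(D)$, and Lemma 4 makes the test succeed. When $K=1$, the resulting policy is show-all, because only products in $I$ are stocked.

**Bisection.** In the original prices, let $m_0=\max_i r_i\min\{1,\mu_i(\{i\})\}$, where $\{i\}$ is offered to every type. Stocking one unit and using substitutability give, respectively,
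$$m_0/2\le\mathrm{OPT}\le Bm_0.$$
The case $m_0=0$ is trivial. Otherwise, any test with factor $\Gamma$ succeeds at $\zeta=m_0/(4\Gamma B)$ and fails at $\zeta=2m_0$.

Bisect, keeping a success at the lower endpoint and a failure at the upper endpoint. No monotonicity is needed. After $O(\log(\Gamma B/\varepsilon))$ steps, the endpoints are within a factor $1-\varepsilon$. The solution at the lower endpoint then earns at least $(1-\varepsilon)\mathrm{OPT}/\Gamma$.

**Small capacity.** If $B<200$, enumerate all inventory vectors. Each defines a Markov chain with a bounded number of states. Its revenue can be evaluated to any polynomial number of bits by repeated squaring or a matrix exponential. This gives a $(1-\varepsilon)$-approximation and completes the proof. ∎

**Remark (smaller $\alpha$ and IFR arrivals).** FHZ stock any assortment of size at most $B$ to earn at least $BV/(C_0+C_1D)$. Here $(C_0,C_1)=(1.0574,1)$ for deterministic or Poisson arrivals, and $(1.2148,1.0955)$ for IFR arrivals.

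Call the oracle with rewards $r_i-C_1$ and bound $B$. A value of at least $C_0B$ yields revenue $B$. A smaller value shows, by weak duality, that their fluid optimum is at most $(C_1+C_0/\alpha)B$. Bisection therefore gives the ratio $(1-\varepsilon)\alpha/(C_0+C_1\alpha)$ for every $\alpha$. This improves their ratio $\alpha/(C_0+C_1)$ when $\alpha<1$. We make no improvement for IFR arrivals at $\alpha=1$.

### 3.4 Limits of the Fluid Relaxation and of Oracle Algorithms

The fluid optimum $\mathrm{OPT}_{\rm FL}$ of FHZ maximizes $\sum_S f_S\sum_i r_i\mu_i(S)$ over $f\ge0$ supported on sets of size at most $B$. Its constraints are $\sum_Sf_S\le1$ and $\sum_S f_S\sum_i\mu_i(S)\le B$. Their results leave the worst ratio against this benchmark between $0.486$ and $1/2$. In fact, $1/2$ is not attainable.

**Proposition 1.** *For deterministic arrivals, and for Poisson arrivals, there are substitutable instances with $\mathrm{OPT}_{\rm SA}<0.4894\,\mathrm{OPT}_{\rm FL}$.*

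The next result does not depend on a choice of relaxation.

**Proposition 2.** *Fix $\alpha\in(0,1]$ and $\ell\ge2$. Consider a randomized algorithm that accesses the choice model through polynomially many probability evaluations and $\alpha$-oracle calls. On substitutable SA instances with $\tau/B\le\ell$, its worst-case ratio is at most*
$$\frac1{1+1/\alpha-1/(\alpha\ell)}.$$
*This holds for both arrival models.*

The instances used in Proposition 2 are not regular.

## 4. Proof of Theorem 2

Small capacities are handled as before, so let $B\ge200$. Put
$$L=\lceil3200\ln B\rceil,\qquad \delta=\frac1{5L}.$$
Then $1/(16000\ln2B)\le\delta<1/50000$. We give a test with factor $1+1/\alpha-\delta$.

**Step 1: Two assortments.** Call the oracle twice with the rewards of Lemma 3, first with $\lambda=1-\delta$ and then with $\lambda=1$. Let the outputs be $S$ and $S'$.

Declare failure unless their values are at least $B$ and $(1-\delta)B$, respectively. Lemmas 1 and 3, with $W=1/\alpha$ and $W=1/\alpha-\delta$, justify this declaration.

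**Step 2: When one assortment suffices.** If $D(S)\le L$, the calculation in Section 3.3 applies with $L$ in place of $\ell$.

If $D(S')\ge1/500$, then $S'$ satisfies
$$V\ge1-\delta+0.55D\ge1+0.54D,\qquad V\ge0.92+D.$$
Since $M_{0.71,\,0.54}(0)<1$ and $M_{0.71,\,0.54}(0.2)<1.1$, the first line dominates $M_{0.71,\,0.54}$ on $[0,0.2]$. The second dominates it beyond $0.2$. Lemma 4 again gives success.

**Step 3: Stocking both assortments.** It remains to treat $D(S)>L$ and $D(S')<1/500$. The idea is to add products from $S$ that sell out early.

Let $U=S\cup S'$. By regularity, the total demand of $U$ exceeds $LB$. By substitutability, the products of $S'$ contribute at most $B$ to this total. Hence
$$J=\{i\in S\setminus S':\mu_i(U)\ge L/2\}$$
has total demand at least $LB-B-0.71LB/2\ge LB/2$. We can therefore place $\lfloor0.24B\rfloor$ units on $J$ so that
$$c_i\le\lceil\mu_i(U)/L\rceil\le3\mu_i(U)/L.$$
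All these units have price at least $0.9$.

On $S'$, put $\mu'_i=0.98\mu_i(S')$ and round $z_i=0.99+13\mu'_i$ using (F3). We have $\sum_i z_i\le0.736B$, so the combined inventory is feasible. Since $b(0.99)<13$, (F2) gives $g_{\mu_i'}(z_i)\ge0.99\mu'_i$.

For deterministic $T$, call the first $\lceil T/100\rceil$ customers *early*. For Poisson $T$, embed arrivals in a Poisson process on $[0,1]$ and use the interval $[0,0.01]$. In both cases, the remaining period is independent of the early period and contains at least $0.98\tau$ customers in expectation. In the deterministic case this uses $\tau>LB$.

By (F1), early sales of $i\in J$ dominate $\min\{c_i,X_i\}$, where $\mathbb EX_i\ge\mu_i(U)/100\ge2c_i$. A Chernoff bound gives
$$\Pr(X_i<c_i)\le e^{-\mathbb EX_i/8}\le e^{-L/1600}\le B^{-2}.$$
Thus, for every outcome of the rounding, all of $J$ sells out early with probability at least $0.995$.

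Condition on any such early history. From then on, only subsets of $S'$ are offered. By (F1), each $i\in S'$ has expected total sales at least $g_{\mu'_i}(c_i)$, since units sold early only help this bound. Using $V(S')\ge1-\delta$, expected revenue is at least
$$0.995\bigl(0.9\lfloor0.24B\rfloor+0.99\cdot0.98(1-\delta)B\bigr)>B.$$
The test succeeds, and bisection completes the proof. ∎

## 5. Proof of Theorem 3

For $B\ge200$, part 1 was proved in Section 3, which allowed any number of types. For part 2 we use two catalog sizes.

**Step 1: Two upper bounds (Section 5.1).** Every sufficiently good policy certifies a large value for at least one of the sizes.

**Step 2: Constructing inventory (Section 5.2).** The larger catalog is stocked alone. The smaller size permits two catalogs to be stocked together.

**Step 3: Completing the guarantee (Section 5.3).** We account for the oracle's loss and apply bisection.

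The lemmas of this section are proved in Appendix B.

### 5.1 Step 1: Two upper bounds

Let $G_0$ and $G_1$ be the functions of Section 3.1 for
$$a_0=0.6,\qquad\rho_0(r)=\bigl(\min\{r-0.6,\ 1.5(r-1)\}\bigr)^+,$$
$$a_1=0.3,\qquad\rho_1(r)=(r-0.65)^+.$$

**Lemma 5.** *For any nonnegative prices $r_u$ and numbers $x_u\in[0,1]$, if $\langle rx\rangle\ge1.92$, then $\inf G_0\ge1$ or $\inf G_1\ge1$.*

**Lemma 6.** *Let $\varepsilon\in(0,1)$. In polynomial time, one can compute a plan with at most two nonempty configurations, each with catalog size at most $k_{0.3}$. Its demands satisfy $\sum_i\mu_i\le B$ and, for every inventory and policy,*
$$\sum_i\rho_1(r_i)\mu_i\ge\alpha(1-\varepsilon)B\inf G_1 .$$

### 5.2 Step 2: Constructing inventory

**The larger catalog.** Call the oracle with rewards $\rho_0$ and bound $k_{0.6}$. If its value is at least $B$, then
$$V\ge1+0.6D,\qquad V\ge\tfrac23+D.$$
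Both lines equal $1.5$ at $D=5/6$. Also, $M_{0.61,\,0.6}(0)<1$ and $M_{0.61,\,0.6}(5/6)<1.496$. Hence $V\ge M_{0.61,\,0.6}(D)$, and Lemma 4 yields revenue at least $B$.

**The two smaller catalogs.** Suppose the plan of Lemma 6 has value at least $B$. Let $I$ consist of the products in its catalogs with price above $0.65$. Then
$$|I|\le0.62B,\qquad D\le1,\qquad V\ge1+0.65D.$$
Since $M_{0.62,\,0.65}(0)<1$ and $M_{0.62,\,0.65}(1)<1.644$, Lemma 4 again yields revenue at least $B$.

### 5.3 Step 3: Completing the guarantee

Declare failure if neither computed value reaches $B$. Put $\alpha'=\alpha(1-\varepsilon)$, and suppose some policy has $R\ge1.92/\alpha'$.

Apply Lemma 5 to the numbers $\alpha'x_u$, and denote the resulting functions by $\widetilde G_j$. Each $\phi_u$ is concave and vanishes at zero, so $\phi_u(\alpha'\kappa)\ge\alpha'\phi_u(\kappa)$. Therefore
$$\alpha'G_j(\kappa)\ge\widetilde G_j(\alpha'\kappa),$$
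and $\inf G_j\ge1/\alpha'$ for some $j$. By Lemma 1 or Lemma 6, one of the two computed values reaches $B$.

We thus have a test with factor $1.92/\alpha'$. Bisection with $\varepsilon=0.0005$ gives the ratio
$$\frac{(1-\varepsilon)^2\alpha}{1.92}>0.52\alpha.$$

Finally, let $B<200$. For each inventory $c$, solve the linear program that chooses a distribution over subsets of its support for each type. The objective is $\sum_i r_i\mu_i$, and the constraints are $\mu_i\le c_i$. This program has $O(K)$ variables. It bounds every policy with inventory $c$, since the policy's expected offer frequencies are feasible.

For an integer $c\ge1$, we have $\min\{c,X\}\ge c\bigl(1-(1-1/c)^X\bigr)$. Thus, for $\mu\le c$,
$$g_\mu(c)\ge c(1-e^{-\mu/c})\ge(1-1/e)\mu.$$
By (F1), the best of these plans earns at least $(1-1/e)\mathrm{OPT}_{\rm DAP}$. This exceeds both claimed guarantees. ∎

## References

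* Bai, Y., O. El Housni, P. Rusmevichientong, H. Topaloglu (2025). Coordinated inventory stocking and assortment customization. *Operations Research* 73(6).
* El Housni, O., U. Hennebelle (2026). A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389.
* El Housni, O., H. Topaloglu (2023). Joint assortment optimization and customization under a mixture of multinomial logit models. *Operations Research*.
* Feldman, J., Y. Huang, H. Zhang (2026). Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.
* Feng, Y., R. Niazadeh, A. Saberi. Near-optimal Bayesian online assortment of reusable resources. arXiv:2512.06997.
* Fu et al. (2026). Cited as described by Feldman, Huang and Zhang (2026).
* Gandhi, R., S. Khuller, S. Parthasarathy, A. Srinivasan (2006). Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* 53(3).
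* Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12(4).
* Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8(1).
* Sun, S., R. Udwani (2026). Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting. arXiv:2611.18421.
* Sun, S., R. Udwani, Z.-J. M. Shen (2025). A unified algorithmic framework for dynamic assortment optimization under MNL choice. arXiv:2404.03604.
* Svitkina, Z., L. Fleischer (2011). Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing* 40(6).
* Udwani, R. (2025). Submodular order functions and assortment optimization. *Management Science*.

## Appendix A. Proofs from Section 3

### A.1 Proof of Lemma 1

Ignore units with $\rho_u=0$, which will never be sampled. Write $k=k_a$, and fix weights $w_u\in[0,1]$.

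**A potential.** For a set $Y$ of units, define
$$\Lambda(Y)=\max_{\kappa\ge0}\Bigl\{\sum_{u\in Y}w_u\phi_u(\kappa)-(k-1)\kappa\Bigr\}\ge0.$$
The maximum exists because the $\phi_u$ are bounded and $k\ge2$. Fix a maximizer $\kappa(Y)$. The first-order condition gives
$$\sum_{u\in Y}w_ue^{-\kappa(Y)/\rho_u}\le k-1. \tag{5}$$

For $u\in Y$, define the sampling probability
$$q_u(Y)=w_ue^{-\kappa(Y-u)/\rho_u}.$$
Choose $v\in Y$ minimizing $\kappa(Y-v)$. Applying (5) to $Y-v$ gives
$$\sum_{u\in Y}q_u(Y)\le1+\sum_{u\in Y-v}w_ue^{-\kappa(Y-v)/\rho_u}\le k.$$
Since $k$ is an integer, there is a random subset of $Y$ that has these marginals and never has more than $k$ elements.

Evaluating the objective that defines $\Lambda(Y)$ at $\kappa(Y-u)$ gives
$$\Lambda(Y)-\Lambda(Y-u)\ge w_u\phi_u(\kappa(Y-u))=\rho_u\bigl(w_u-q_u(Y)\bigr). \tag{6}$$

**Sampling along the policy.** Let $Y_t$ be the set of unsold units before customer $t$. The history, including the policy's random bits, determines the configuration $A_t$ that it will use for this customer.

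Draw a subset of $Y_t$ with marginals $q(Y_t)$. Obtain $A'_t$ from $A_t$ by keeping only products whose next unit to be sold belongs to this subset. The catalog of $A'_t$ has size at most $k$. This sampling does not affect the policy.

Let $f$ be the law of $A'_t$, conditional on $T\ge t$, when the index $t$ is chosen with probability $\Pr(T\ge t)/\tau$. Define
$$x'_i=\mathbb E\sum_{t\le T}\ \sum_{u\text{ a unit of }i}q_u(Y_t)\,\mathbf 1\{t\text{ buys }u\}.$$
Clearly $\sum_i x'_i\le B$.

Given the history, customer $t$ buys $i$ with probability $\mu_i(A_t)/\tau$. Here we use that types are identically distributed. If $i$ is retained, substitutability gives $\mu_i(A'_t)\ge\mu_i(A_t)$. Summing over $t$ yields $\mathbb E_f\,\mu_i(A)\ge x'_i$.

**The retained reward.** On every sample path, sum (6) over the sales. The potential telescopes and stays nonnegative. Taking expectations gives
$$\sum_i\rho(r_i)x'_i\ge\sum_uw_u\rho_ux_u-\Lambda(Y_1)
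=\min_{\kappa\ge0}\Bigl\{(k-1)\kappa+\sum_uw_u\bigl(\rho_ux_u-\phi_u(\kappa)\bigr)\Bigr\}.$$
The expression in braces is continuous, affine in $w$ and convex in $\kappa$. The weights range over a compact cube. By the minimax theorem (Sion 1958), some choice of $w$ makes the right side equal to
$$\inf_{\kappa\ge0}\Bigl\{(k-1)\kappa+\sum_u\bigl(\rho_ux_u-\phi_u(\kappa)\bigr)^+\Bigr\}.$$
This is at least $B\inf G$, because $k-1\ge aB$. ∎

### A.2 Proof of Lemma 2

For $0\le\rho\le r$ and $x\in[0,1]$,
$$rx-(\rho x-\phi(\kappa))^+\le(r-\rho)x+\phi(\kappa)\le r-\rho e^{-\kappa/\rho}. \tag{7}$$
The tangent to $e^{-m}$ at $m=\ln(1/p)$ gives, for every $p\in(0,1]$,
$$\rho e^{-\kappa/\rho}\ge s(p)\rho-p\kappa. \tag{8}$$

Under (1), every unit satisfies $r\le\lambda+\sigma\rho$ or $\rho=r-\theta>0$. In the first case, (8) bounds (7) by $\lambda+p\kappa$. In the second case, (8) with $p=1$ bounds it by $\theta+\kappa$. Averaging proves (2).

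For (3), consider the function
$$x\mapsto rx-y(\rho x-\phi(\kappa))^+.$$
Since $y\ge1$, it is still at most $\lambda+p\kappa$ in the first case.

In the second case, it is piecewise linear and attains its maximum at $x=1$ or at $x=1-e^{-\kappa/\rho}$. At $x=1$, inequality (8) with $p=a$ gives
$$\theta+\rho-y\rho e^{-\kappa/\rho}\le\theta+ya\kappa.$$
At the other point, the inequality $1-e^{-m}\le m/(1+m/2)$ gives
$$(\theta+\rho)(1-e^{-\kappa/\rho})\le\kappa\,\frac{\rho+\theta}{\rho+\kappa/2}\le\max\{\kappa,2\theta\}.$$
Averaging proves (3). ∎

### A.3 Proof of Lemma 3

Take $p=0.64$ and $y=1.055$. These are admissible because $s(0.64)>0.925$ and $s(0.7)>0.949$. Suppose $G:=G(\kappa)<W$. We show that $R<\lambda+W$.

If $\kappa\le7/6$, both terms in the maximum in (2) are at most $\lambda+0.7\kappa$. Hence $R<\lambda+W$.

If $\kappa>7/6$, then $\kappa>2\theta$, so three terms of (3) remain. Using $y\le1/a$, $G\ge a\kappa$ and $0.055W<0.113$, they give the bounds
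$$G/0.7<W+0.88,$$
$$yG+\theta<W+0.113+0.55,$$
$$yG+\lambda-0.0985\kappa<W+\lambda+0.113-0.114.$$
Each is below $W+\lambda$. ∎

### A.4 Proof of Lemma 4

The hypothesis $V\ge1+\theta D$ forces $D>0$ and $V>1$. Put $\beta=1/V$ and $z_i=\beta+b(\beta)\mu_i$ for $i\in I$. Using $V-1\ge\theta D$ twice,
$$\frac1B\sum_iz_i\le\beta\Bigl(\bar a+D+\frac{D\,((2-V)^+)^2}{8(V-1)}\Bigr)\le\beta M_{\bar a,\theta}(D)\le1.$$
By (F1)–(F3), rounding $z$ gives a feasible inventory with expected revenue at least $\beta VB=B$. ∎

### A.5 Proof of Proposition 1

Let $B=6$ and $\tau\to\infty$. Put
$$\nu=1-1.4e^{-0.4},\qquad Q=1-e^{-0.4}+5\nu.$$
There are seven products. When product 7 is absent, the others have purchase probabilities that do not depend on the assortment:

* Product 1 has price $1$ and purchase probability $0.4/\tau$.
* Products 2–6 have price $\nu\tau$ and purchase probability $1/\tau^2$.

Product 7 has price $Q/6$ and is bought with probability one when offered alone. If it is offered with any other product, nothing is bought. This model is substitutable.

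An inventory containing product 7 earns at most $Q$. Without product 7, the first unit of product 1 has limiting value $1-e^{-0.4}>\nu$, and every other unit has limiting value at most $\nu$. Hence $\mathrm{OPT}_{\rm SA}\le Q+o(1)$.

In the fluid program, give weight $(5.6-5/\tau)/\tau$ to $\{7\}$ and the remaining weight to $\{1,\dots,6\}$. This is feasible, and its value tends to $0.4+5\nu+5.6Q/6$. Numerically, $Q<0.63744$ and this limit exceeds $1.30270$. Their ratio is below $0.4894$. ∎

### A.6 Proof of Proposition 2

**The instances.** Let $m\to\infty$, and set
$$B=m^2,\qquad \tau=\lfloor\ell B\rfloor,\qquad t=\lceil\sqrt m\,\rceil,\qquad h=m^{-3}.$$
There are two groups of products, $H$ and $L$, each of size $2m^2$. Products in $L$ have price $1$. Products in $H$ have price $r_H=B/(\alpha hm\tau)$.

Choose $P$ uniformly among sets containing $m$ products from each group. In the *base* model, a set is *good* if it has at most $t$ elements. In the *planted* model, subsets of $P$ are also good. In either model, for $i\in S$, define
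$$\pi(i,S)=\begin{cases}
1/m,& i\in L,\text{ and either } S\text{ is good or }(S\subseteq L,\ |S|\le m),\\
h,& S\subseteq H\text{ and }S\text{ is good},\\
\alpha h,& S\subseteq H,\ |S|\le m,\text{ and }S\text{ is not good},\\
0,&\text{otherwise}.
\end{cases}$$
The probabilities sum to at most one. Both models are substitutable, because subsets of good sets are good.

**The oracle.** Answer every call with an exact optimum for the base model that contains only products of positive reward. Its value can only increase in the planted model.

Now take any set $S$ of products with positive rewards. If $S\subseteq H$, its planted value is at most $1/\alpha$ times its base value. Otherwise, its planted value is at most the base value of $S\cap L$. The answers therefore form a valid $\alpha$-oracle for every $P$, and they do not depend on $P$.

**The algorithm's revenue.** Fix the algorithm's random bits and run it on the base model. Let $I$ be the set it stocks.

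Probability evaluations in the two models differ only on subsets of $P$ with more than $t$ elements. A fixed set of that size lies in $P$ with probability at most $2^{-t}$. A fixed set of size at most $m$ meets $P$ in more than $t$ elements with probability at most
$$\binom m{t+1}(2m)^{-(t+1)}\le2^{-t}.$$
With probability $1-o(1)$, the following therefore all hold:

* The algorithm behaves identically in both models.
* The set $I$ is good only if $|I|\le t$.
* If $|I|\le m$, then $|I\cap P|\le t$.

On this event, its planted revenue is bounded as follows.

* If $|I|\le t$, revenue is at most $\tau(t/m+thr_H)=o(B)$.
* If $I\subseteq L$, revenue is at most $B$.
* If $I\subseteq H$ and $|I|\le m$, each customer buys with probability at most $\max\{\alpha hm,th\}$, which equals $\alpha hm$ for large $m$. Revenue is at most $B$.
* Any other $I$ never makes a sale.

**The optimum.** Stock $m-1$ units of each product in $P\cap L$ and one unit of each product in $P\cap H$. This uses $B$ units.

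By Chernoff and union bounds, all units in $L$ sell to the first $(1+m^{-1/3})B$ customers with probability $1-o(1)$. Each stocked product in $H$ then sells with probability at least $(1-o(1))h(\ell-1)B$. For either arrival model,
$$\mathrm{OPT}_{\rm SA}\ge\Bigl(1+\frac{1-1/\ell}{\alpha}-o(1)\Bigr)B.$$
The optimum does not depend on $P$, and the exceptional event contributes only $o(1)$ to the algorithm's ratio. Averaging over $P$ proves the claim. ∎

## Appendix B. Proofs from Section 5

### B.1 Proof of Lemma 5

Suppose $R=\langle rx\rangle\ge1.92$, while $G_0(\kappa_0)<1$ and $G_1(\kappa_1)<1$. The last inequality implies $\kappa_1<10/3$.

**Bounding $\kappa_0$.** Apply Lemma 2 with
$$a=\theta=0.6,\qquad\lambda=1,\qquad\sigma=2/3,\qquad p=0.31,\qquad y=1.11.$$
These are admissible because $s(0.31)>0.67$ and $s(0.6)>0.906$.

If $\kappa_0\ge0.8$, the four terms in (3) give bounds below $1.67$, $1.78$, $1.72$ and $1.83$, respectively. This is a contradiction. Hence $\kappa_0<0.8$, and (2) gives
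$$1.92\le R<\max\{1.6+0.4\kappa_0,\ 2-0.29\kappa_0\}.$$
It follows that $\kappa_0<8/29$.

**Combining the two bounds.** Define
$$f_j(r)=r-\rho_j(r)e^{-\kappa_j/\rho_j(r)}-a_j\kappa_j.$$
By (7), for any $\xi\in[0,1]$,
$$R<1+\sup_{r\ge0}\bigl[(1-\xi)f_0(r)+\xi f_1(r)\bigr]. \tag{9}$$
We choose $\xi$ so that the supremum is at most $0.92$.

Inequality (8), with $p=0.6$ on the middle range and $p=1$ on the last, gives
$$f_0(r)\le\begin{cases}1,&r\le1,\\ 1-0.359(r-1),&1<r\le1.8,\\ 0.6+0.4\kappa_0<0.711,&r>1.8.\end{cases}$$
For $f_1$, use (8) with $p=0.3$, $0.05$ and $1$. Since $s(0.3)>0.66$ and $s(0.05)>0.199$, for all $r$ we obtain
$$f_1(r)\le0.769+0.34(r-1), \tag{10}$$
$$f_1(r)\le1-(0.069+0.25\kappa_1)+0.801(r-1), \tag{11}$$
$$f_1(r)\le0.65+0.7\kappa_1. \tag{12}$$

**Case 1: $\kappa_1\le0.9$.** Take $\xi=0.35$.

* For $r\le1$, (10) bounds the combination by $0.65+0.35\cdot0.769<0.92$.
* On $(1,1.8]$ this bound decreases, because $0.35\cdot0.34<0.65\cdot0.359$.
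* For $r>1.8$, (12) gives at most $0.65\cdot0.711+0.35\cdot1.28<0.92$.

**Case 2: $0.9<\kappa_1<10/3$.** Take $\xi=0.08/(0.069+0.25\kappa_1)$. Then $\xi<0.273$ and $\xi\kappa_1<0.296$.

* For $r\le1$, (11) bounds the combination by $0.92$.
* On $(1,1.8]$ this bound decreases, because $0.273\cdot0.801<0.727\cdot0.359$.
* For $r>1.8$, (12) gives at most $0.711+0.7\xi\kappa_1<0.92$.

In both cases, (9) contradicts $R\ge1.92$. ∎

### B.2 Proof of Lemma 6

Write $\rho_i=\rho_1(r_i)$. Over configurations with catalog size at most $k=k_{0.3}$, consider
$$\max_{f\ge0}\Bigl\{\sum_Af_A\sum_i\rho_i\mu_i(A):\ \sum_Af_A\sum_i\mu_i(A)\le B,\ \ \sum_Af_A\le1\Bigr\}.$$
Lemma 8 of FHZ states that, when the catalog bound equals the sales capacity, an $\alpha$-oracle yields a feasible solution within factor $\alpha(1-\varepsilon)$ of the optimum. That solution is supported on at most two configurations and is found in polynomial time. Multiplying all expected arrival counts by $k/B$ puts our program in this form. Assign any unused weight to the empty configuration.

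By duality, the optimal value is
$$\min_{p\ge0}\Bigl\{pB+\max_A\sum_i(\rho_i-p)\mu_i(A)\Bigr\}.$$
Take $f$ and $x'$ from Lemma 1. For a given $p$, delete from each configuration in the support of $f$ all products with $\rho_i\le p$. By substitutability, the inner maximum is at least $\sum_i(\rho_i-p)^+x'_i$.

Since $\sum_ix'_i\le B$, the expression in braces is at least $\sum_i\rho_ix'_i\ge B\inf G_1$. ∎
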